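# The Price of the Horizon in Long-Term Online Prediction Using Expert Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Korotin, V'yugin and Burnaev studied a learner who forecasts the interval $[t+1,t+d]$ at every step $t$ and competes with all long-term forecasts issued earlier by $N$ experts. For $\eta$-mixable losses they proved a regret bound of order $(d/\eta)\ln(NT)$. We determine how far it can be improved. For losses with values in $[0,H]$, the best possible coefficient of $\ln(NT)$ is asymptotically $\max\{1/\eta,dH\}$ as $\eta H\to0$, and $(d+1)/(2\eta)$ as $\eta H\to\infty$. In all cases we find it within a factor of four. For the absolute loss we find the minimax regret with its exact leading constant. Its order is $\sqrt{T\ln(NT)}+d\ln(NT)$, whereas delayed-feedback methods give $\sqrt{dT\ln(NT)}$. We also find the order of the minimax regret for every weighting of the horizons.

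## 1. Introduction

Forecasts of demand, energy consumption or weather are usually published for a whole interval ahead, and their error is averaged over that interval. As the interval slides, each outcome is forecast $d$ times. We ask how much harder this is than one-step forecasting when nothing is assumed about the data.

We work in the framework of prediction with expert advice [2, 3], in the setting of Korotin, V'yugin and Burnaev [1]. Every long-term forecast issued by one of $N$ experts becomes an auxiliary expert, and the learner competes with all of these. For an $\eta$-mixable loss, Theorem 1 of [1] bounds the regret after $T$ steps by $\frac d\eta(\ln N+2\ln(T-d+1))$.

The factor $d$ agrees with the theory of delayed feedback. For a single delay $d$, Weinberger and Ordentlich [4] showed that it is optimal to run $d$ interleaved copies of a one-step algorithm. See [5, 6] for extensions and [7] for the related prediction of packs. Better adversarial bounds are known when the learner may permute the data [8] or receives accurate hints [9]. The recent work [10] controls the worst of several horizons by treating each one separately. As far as we know, the minimax regret for the averaged loss of [1] has not been determined.

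We show that in this setting the horizon need not multiply the one-step regret. Write $\Lambda=\ln(NT)$. For $\eta$-mixable losses with values in $[0,H]$ and small $\eta H$, the product $d/\eta$ can be replaced by $(1+o(1))\max\{1/\eta,dH\}$, and by nothing smaller. For the absolute loss on $[0,1]$, whenever $d\Lambda=o(T)$, the minimax regret is asymptotically
$$
\frac{d\Lambda}{2}+\frac{T}{4d}\quad\text{if }T\le2d^2\Lambda,\qquad\qquad
\sqrt{\frac{T\Lambda}{2}}\quad\text{if }T\ge2d^2\Lambda .
$$
Thus all horizons up to $\sqrt{T/(2\Lambda)}$ cost the same as one step, including the constant, and this threshold is sharp.

The main idea of the algorithms is to treat the $d$ forecasts of one outcome as instalments of a single decision. Later instalments correct earlier ones, so that their average equals the decision of exponential weighting *without delay*. This uses the multiplicative stability of the weights, which was exploited for switching costs in [11]. The lower bounds combine the repeated outcomes of [4] with the random experts of [12]. Repeating an outcome now also helps the learner at short horizons, and the sharp constants come from blocks much shorter than $d$.

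Section 2 describes the game. Section 3 presents the algorithms and Section 4 the matching lower bounds. Section 5 treats arbitrary weights of the horizons. Two proofs are deferred to Appendix A.

## 2. Preliminaries

Let $T>d$, and let $\lambda(y,\gamma)\in[0,\infty)$ be a loss function. At each step $t=1,\dots,T$ an outcome $y_t$ is revealed. If $t\le T-d$, each of $N$ experts then issues forecasts, with confidence levels in $[0,1]$, for all later steps. After that the learner issues forecasts $\gamma_{t,1},\dots,\gamma_{t,d}$ of $y_{t+1},\dots,y_{t+d}$.

The sequence issued by expert $n$ at step $\tau$ is the *auxiliary expert* $i=(n,\tau)$. For a target $u>\tau$, denote its forecast by $c^i_u$, its confidence by $p^i_u$ and its loss by $l^i_u=\lambda(y_u,c^i_u)$. The regret is
$$
R^i=\sum_{t=\tau}^{T-d}\sum_{s=1}^d\pi_s\,p^i_{t+s}\big(\lambda(y_{t+s},\gamma_{t,s})-l^i_{t+s}\big),
$$
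where $\pi$ is a probability distribution on the horizons. We write $S$ for a random horizon with law $\pi$. Unless stated otherwise $\pi_s=1/d$, and then $R^i$ is exactly the quantity bounded in [1, Theorem 1].

The minimax regret is $V=\inf\sup\max_iR^i$. The infimum is over learners, and the supremum is over outcomes and experts. We state upper bounds for any positive prior $\nu$ on the auxiliary experts. The uniform prior gives $\ln(1/\nu_i)\le\Lambda$. The lower bounds use confidences equal to 1 and hold for every $N\ge1$.

For a probability vector $\mathbf q$ and a vector of losses $\mathbf l$, define the mix loss
$$
M_\theta(\mathbf q)=-\frac1\theta\ln\sum_iq_ie^{-\theta l^i}.
$$
The loss is *$\eta$-mixable* [2] if for all forecasts $\mathbf c$ and weights $\mathbf q$ some forecast $\mathrm{Subst}(\mathbf c,\mathbf q)$ has loss at most $M_\eta(\mathbf q)$ for every outcome. This property is preserved when $\eta$ decreases. For losses in $[0,1]$, Hoeffding's lemma gives
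$$
\mathbf q\cdot\mathbf l\le M_\theta(\mathbf q)+\theta/8. \tag{1}
$$

We also use two losses that are not mixable, and attach a constant $\kappa$ to each.

- The *absolute loss* is $|y-\gamma|$ with $y,\gamma\in[0,1]$. Here $\kappa=1/2$.
- The *linear loss with $k\ge2$ actions* is $y\cdot\gamma$, where $y\in[0,1]^k$ and $\gamma$ is a probability vector. Here $\kappa=1-1/k$.

Inequalities between vectors are coordinatewise.

## 3. Algorithms for Forecasting by Instalments

We first group the losses by target. Put $a^i_u=p^i_u$ if $\tau+d\le u\le T-d+1$, and $a^i_u=0$ otherwise. The numbers $a^i_u$, and the forecasts $c^i_u$ with $a^i_u>0$, are known at step $u-d$. Define
$$
h_u=\sum_{s=1}^d\pi_s\lambda(y_u,\gamma_{u-s,s}),\qquad r^i_u=a^i_u(h_u-l^i_u),
$$
with $r^i_u=0$ when $a^i_u=0$. For each $s$, the sum $\sum_ur^i_u$ omits at most $d-s$ initial and $s-1$ final terms of $R^i$. Hence, if $\lambda\le H$,
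$$
R^i\le\sum_ur^i_u+(d-1)H. \tag{2}
$$

The algorithm keeps weights $w_{i,t}$ and handles confidences as in [13, 1]. For a fixed target $u$, it computes at step $u-s$ the probability vector $\mathbf q^s$ with
$$
q^s_i\propto a^i_u\,w_{i,u-s}.
$$
These vectors arrive in the order $\mathbf q^d,\dots,\mathbf q^1$. The last one is what a learner without delay would use. If all $a^i_u$ vanish, the forecasts of $y_u$ are arbitrary, and we ignore such targets below.

**Algorithm 1**

---

Fix a learning rate $\varepsilon>0$ and set $w_{i,0}=\nu_i$.

**FOR** $t=1,\dots,T$

1. Observe $y_t$ and set $w_{i,t}=w_{i,t-1}e^{\varepsilon r^i_t}$.
2. If $t\le T-d$, receive the new forecasts of the experts. For $s=1,\dots,d$, compute $\mathbf q^s$ for the target $t+s$. Obtain $\gamma_{t,s}$ from the vectors $\mathbf q^d,\dots,\mathbf q^s$ of that target, by one of the rules given below.

**ENDFOR**

---

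Suppose that $\lambda\le H$. At any step $t$, the numbers $r^i_t$ and 0 lie in a common interval of length $H$. Therefore
$$
e^{-\varepsilon H}\mathbf q^s\le\mathbf q^{s+1}\le e^{\varepsilon H}\mathbf q^s. \tag{3}
$$
Put $A_u=\sum_ia^i_uw_{i,u-1}$. Since $e^{ax}-1\le a(e^x-1)$ for $a\in[0,1]$,
$$
\sum_iw_{i,u-1}\big(e^{\varepsilon r^i_u}-1\big)\le A_u\big(e^{\varepsilon(h_u-M_\varepsilon(\mathbf q^1))}-1\big). \tag{4}
$$

**Lemma 1.** *Let $\lambda\le H$ and $\omega\ge0$. If $h_u\le M_\varepsilon(\mathbf q^1)+\omega$ for every target, then*
$$
R^i\le\frac1\varepsilon\ln\frac1{\nu_i}+\omega T+(d-1)H.
$$

*Proof.* By (4), the total weight grows by a factor of at most $e^{\varepsilon\omega}$ per step. So $\nu_i\exp(\varepsilon\sum_ur^i_u)\le e^{\varepsilon\omega T}$. Now apply (2). △

**Mixable losses.** Consider the vectors
$$
\mathbf v^s=(d-s+1)\mathbf q^s-(d-s)\mathbf q^{s+1}, \tag{5}
$$
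where the second term is absent for $s=d$. The vector $\mathbf v^s$ is known at step $u-s$, and its coordinates sum to 1. The sum over $s$ telescopes to $d\,\mathbf q^1$.

The next lemma controls the effect of this splitting on the mix loss. It is a form of the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen [14]. Appendix A contains a short proof.

**Lemma 2.** *Let probability vectors $\mathbf v^1,\dots,\mathbf v^d$ have average $\mathbf q$, and let $\mathbf v^s\ge\alpha\mathbf q$ for all $s$, where $0<\alpha<1$. Then $\frac1d\sum_sM_\eta(\mathbf v^s)\le M_{\alpha\eta}(\mathbf q)$.*

**Theorem 1.** *Let $\lambda$ be $\eta$-mixable. The learner can guarantee either of the following bounds for all $i$:*

*(a) $R^i\le\frac{d+1}{2\eta}\ln\frac1{\nu_i}$;*

*(b) $R^i\le\big(\frac1\eta+dH\big)\ln\frac1{\nu_i}+(d-1)H$, provided that $\lambda\le H$.*

*Proof.* Part (a) applies the method of [4] to each horizon. For each $s$ and each residue of $t$ modulo $s$, produce $\gamma_{t,s}$ by a separate one-step aggregating algorithm. It uses the rate $\eta$, the rule Subst, and the confidences $p^i_{t+s}$ for $\tau\le t$ and 0 otherwise. Each copy sees its outcome before its next forecast. By the calculation in (4) its total weight does not increase, so its regret is at most $\frac1\eta\ln\frac1{\nu_i}$. There are $d(d+1)/2$ copies, each counted with weight $1/d$.

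For (b), run Algorithm 1 with $1/\varepsilon=1/\eta+dH$. Put $x=\varepsilon H$, $z=e^x-1$ and $\alpha=1-dx=\varepsilon/\eta$. Since $z\le x/(1-x)$ and $dx<1$, we have $(d-1)z\le dx$. By (3),
$$
\mathbf v^s\ge(1-(d-s)z)\mathbf q^s\ge(1-(d-s)z)(1-(s-1)z)\mathbf q^1\ge\alpha\mathbf q^1 .
$$
So $\mathbf v^s$ is a probability vector, and we predict $\gamma_{u-s,s}=\mathrm{Subst}(\mathbf c_u,\mathbf v^s)$. Lemma 2 gives $h_u\le M_\varepsilon(\mathbf q^1)$, and Lemma 1 applies with $\omega=0$. △

For long horizons the sum in (b) can be replaced by a maximum. This requires a second, slowly moving vector of weights. The proof is in Appendix A.

**Theorem 2.** *For every $\delta\in(0,1/4)$ there is $d_0$ with the following property. If $d\ge d_0$ and $\lambda\le H$ is $\eta$-mixable, the learner can guarantee*
$$
R^i\le\frac{1+\delta}{1-2\delta}\max\Big\{\frac1\eta,\,dH\Big\}\ln\frac1{\nu_i}+(d-1)H .
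$$

**Convex losses.** Here we choose the instalments greedily.

**Lemma 3.** *Let $\pi$ be arbitrary. Suppose that vectors $0\le\mathbf g^d\le\dots\le\mathbf g^1$ arrive in this order, and that $\|\mathbf g^s\|_1\ge P(S\ge s)$. Then one can choose a probability vector $\mathbf v^s$ upon seeing $\mathbf g^s$ so that $\sum_s\pi_s\mathbf v^s\le\mathbf g^1$.*

*Proof.* By induction, $\mathbf g^s-\sum_{j>s}\pi_j\mathbf v^j$ is nonnegative and has mass at least $\pi_s$. Take $\mathbf v^s$ proportional to it, or arbitrary if $\pi_s=0$. △

**Theorem 3.** *Let $\lambda\le1$ be convex in $\gamma$, and let $s_0\ge1$. The learner can guarantee*
$$
R^i\le\frac1\varepsilon\ln\frac1{\nu_i}+\varepsilon\Big(s_0-\frac78\Big)T+d-1
$$
*in each of the following cases.*

*(a) The distribution $\pi$ is arbitrary, and $P(S\ge s)\le e^{-\varepsilon(s-s_0)}$ for all $s$. For uniform $\pi$ this allows $s_0=1$ and any $\varepsilon\le1/d$.*

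*(b) The distribution $\pi$ is uniform, the loss is absolute or linear, $s_0=1$ and $\varepsilon\le1/(\kappa d)$.*

*Proof.* (a) By (3), Lemma 3 applies to $\mathbf g^s=e^{-\varepsilon(s-s_0)}\mathbf q^s$. Predict $\sum_iv^s_ic^i_u$ and put $\bar{\mathbf v}=\sum_s\pi_s\mathbf v^s$. Then $h_u\le\bar{\mathbf v}\cdot\mathbf l_u$, and
$$
\mathbf q^1\cdot\mathbf l_u\ge e^{-\varepsilon(s_0-1)}\,\bar{\mathbf v}\cdot\mathbf l_u\ge h_u-\varepsilon(s_0-1).
$$
Apply (1) and Lemma 1.

(b) By (1) and Lemma 1 it suffices to ensure $h_u\le\mathbf q^1\cdot\mathbf l_u$.

For the linear loss put $\mathbf x^s=\sum_iq^s_ic^i_u$, a probability vector in $\mathbb R^k$. For $\theta\ge0$ let
$$
f_\theta(x)=\frac{x}{x+(1-x)e^\theta}.
$$
This function multiplies the odds $x/(1-x)$ by $e^{-\theta}$. It is increasing and convex on $[0,1]$, and $f_\theta\circ f_{\theta'}=f_{\theta+\theta'}$.

In one step, the factors that multiply the weights differ from each other by a ratio of at most $e^\varepsilon$. Hence $x^s_j\ge f_\varepsilon(x^{s+1}_j)$ for each coordinate $j$. The vectors $g^s_j=f_{(s-1)\varepsilon}(x^s_j)$ therefore increase as $s$ decreases. With $\theta=(s-1)\varepsilon$, Jensen's inequality gives
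$$
\|\mathbf g^s\|_1\ge\frac{k}{1+(k-1)e^\theta}\ge1-\kappa\theta\ge1-\frac{s-1}d .
$$
The middle inequality holds because the fraction is convex in $\theta\ge0$, with value 1 and derivative $-\kappa$ at 0.

Predict the vectors $\mathbf v^s$ given by Lemma 3. Their average is a probability vector bounded by $\mathbf g^1=\mathbf x^1$, so it equals $\mathbf x^1$. Thus $h_u=\mathbf q^1\cdot\mathbf l_u$.

For the absolute loss, fix a threshold $z\in[0,1]$. Apply the construction with $k=2$ to the forecasts $(1[c^i_u>z],1[c^i_u\le z])$. The first coordinates of the resulting vectors form step functions $v^s(z)\in[0,1]$, whose average is $\sum_iq^1_i1[c^i_u>z]$. Predict $\gamma_{u-s,s}=\int_0^1v^s(z)\,dz$. Then
$$
|y_u-\gamma_{u-s,s}|\le\int_0^{y_u}(1-v^s(z))\,dz+\int_{y_u}^1v^s(z)\,dz .
$$
The average of the right side over $s$ is $\sum_iq^1_i|y_u-c^i_u|$. △

## 4. Lower Bounds for the Regret

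All our examples are built from *stages*. A stage consists of $n$ blocks of $b\le d$ steps. Throughout block $j$ the outcome is $Y_j$, where $Y_1,\dots,Y_n$ are i.i.d. The stage also has $m$ *codewords* $(c_{a,1},\dots,c_{a,n})$, each prescribing one forecast per block. The codewords may be random, but they are independent of the outcomes.

At the $j$th step of a block, the forecasts with horizon $s\ge j$ were issued before the block began. Over the whole block, their total weight is
$$
\phi(b)=\sum_{j=1}^bP(S\ge j).
$$
For uniform $\pi$ this equals $b-\frac{b(b-1)}{2d}$. Define the *gain* of the stage as
$$
n\,\phi(b)\inf_\gamma E\lambda(Y_1,\gamma)\;-\;b\,E\min_{a\le m}\sum_{j=1}^n\lambda(Y_j,c_{a,j}). \tag{6}
$$

**Lemma 4.** *Let $\pi$ be arbitrary, $\inf\lambda=0$, and $T_0\ge1$ be an integer. Consider stages with $m_1,\dots,m_J$ codewords, where $m_1\cdots m_J\le NT_0$. If their total length is at most $T-T_0-2d$, then $V$ is at least the sum of their gains.*

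*Proof.* Place independent copies of the stages consecutively in $(T_0+d,\,T-d]$. Assign each of the $m_1\cdots m_J$ combinations of codewords to an auxiliary expert with $\tau\le T_0$. All other outcomes equal $y_0$ and all other forecasts equal $c_0$, where $\lambda(y_0,c_0)=0$. If the infimum is not attained, let this loss tend to 0 with $T$ fixed.

Some auxiliary expert uses the best codeword of every stage. Its regret counts all $d$ forecasts of each target within the stages, and the remaining terms are nonnegative. A forecast issued before a block begins is independent of that block's outcome. Its expected loss is therefore at least $\inf_\gamma E\lambda(Y_1,\gamma)$. The learner's other losses are nonnegative. Taking expectations proves the claim. △

In particular, fix $N$, $d$ and one stage with $m\ge2$. Repeating it $\lfloor\log_m(N\lfloor T/2\rfloor)\rfloor$ times gives
$$
\liminf_{T\to\infty}\frac V\Lambda\ge\frac{\text{gain}}{\ln m}. \tag{7}
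$$

**Mixable losses.** For fixed $N$, let
$$
K=K(\eta,H,d)=\sup_\lambda\,\limsup_{T\to\infty}\frac V\Lambda,
$$
where the supremum is over all $\eta$-mixable losses with values in $[0,H]$. This is the smallest coefficient of $\Lambda$ that can appear in a bound for the whole class.

**Theorem 4.** *Put $K_0=\min\{\frac{d+1}{2\eta},\frac1\eta+dH\}$. Then $K_0/4\le K\le K_0$. Moreover, uniformly in $d$,*
$$
K=(1+o(1))\max\Big\{\frac1\eta,\,dH\Big\}\ \text{ as }\eta H\to0,\qquad
K=(1+o(1))\frac{d+1}{2\eta}\ \text{ as }\eta H\to\infty .
$$

*Proof.* The upper bounds follow from Theorems 1 and 2. When $\eta H\to0$, Theorem 1(b) covers the horizons $d<d_0$.

For the lower bounds, let $y\in\{1,\dots,k\}$, let $\gamma$ be a probability vector in $\mathbb R^k$, and put
$$
\lambda(y,\gamma)=-\frac1\eta\ln\big(1-(1-e^{-\eta H})\gamma_y\big).
$$
This loss takes values in $[0,H]$. It is $\eta$-mixable because $e^{-\eta\lambda}$ is affine in $\gamma$. For uniform $Y$, Jensen's inequality gives
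$$
E\lambda(Y,\gamma)\ge\rho_k:=-\frac1\eta\ln\Big(1-\frac{1-e^{-\eta H}}k\Big).
$$

Let all entries of the codewords be independent uniform vertices of the simplex. The total losses of the codewords, divided by $H$, are then independent $\mathrm{Bin}(n,1/k)$ variables.

Fix a rational $r\in[0,1)$ and take $n$ such that $nr/k$ is an integer. Let $I_k$ be the relative entropy of Bernoulli$(r/k)$ with respect to Bernoulli$(1/k)$. By the standard estimate of a binomial probability, each variable equals $nr/k$ with probability at least $e^{-nI_k}/(n+1)$. Take $m=\lceil n(n+1)e^{nI_k}\rceil$. The minimum then exceeds $nr/k$ with probability at most $e^{-n}$, so the gain is at least
$$
n\phi(b)\rho_k-bHn\,(r/k+e^{-n}).
$$
By (7), letting $n\to\infty$, we get $K\ge(\phi(b)\rho_k-bHr/k)/I_k$. Now let $k\to\infty$ and put $\bar H=(1-e^{-\eta H})/\eta$. We obtain
$$
K\ge\frac{\phi(b)\bar H-bHr}{1-r+r\ln r}. \tag{8}
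$$
By continuity this holds for all $r\in[0,1)$ and all $b\le d$.

The choice $b=1$, $r=e^{-\eta H}$ gives $K\ge1/\eta$. The choice $b=d$, $r=0$ gives $K\ge\frac{d+1}2\bar H$, which settles the case $\eta H\to\infty$.

If $\eta H\ge1/2$, then $\bar H\ge1/(3\eta)$ and $K_0\le3K$. Otherwise $\bar H\ge3H/4$, so $dH\le3K$ and $K_0\le4K$.

Finally, fix $r<1$ and let $\eta H\to0$. Then $r'=rH/\bar H$ tends to $r$. Once $r'<1$, the maximum over $b$ of the numerator in (8) is
$$
\bar H\sum_{j=0}^{d-1}\Big(1-r'-\frac jd\Big)_+\ge\frac{d\bar H(1-r')^2}2 .
$$
Hence, uniformly in $d$,
$$
\frac K{dH}\ge\frac{(1-r)^2}{2(1-r+r\ln r)}-o(1).
$$
The fraction tends to 1 as $r\to1$. △

**Absolute and linear losses.** The optimal example uses two kinds of stages. Long stages with independent outcomes gain more per codeword but use up time. Short stages with repeated outcomes use the remaining experts in negligible time.

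**Theorem 5.** *Consider the absolute loss, or the linear loss with fixed $k$, and put $D=\kappa d$. Along any sequence of $(N,T,d)$ with $d\Lambda/T\to0$ we have $V=(1+o(1))\Psi$, where*
$$
\Psi=\min_{0<\varepsilon\le1/D}\Big(\frac\Lambda\varepsilon+\frac{\varepsilon T}8\Big)=
\begin{cases}D\Lambda+\dfrac T{8D},&T\le8D^2\Lambda,\\[2mm]\sqrt{T\Lambda/2},&T\ge8D^2\Lambda.\end{cases}
$$

*Proof.* The assumption implies $\Lambda\to\infty$. Theorem 3(b) gives $V\le\Psi+d$, and $d=o(\Psi)$ because $\Psi\ge D\Lambda$.

For the lower bound take $j\in\{2,k\}$ and $p=1/j$. For the linear loss, let the outcome have 1 in a uniformly chosen one of its first $j$ coordinates and 0 in the other $j-1$. All later coordinates equal 1. The entries of the codewords are independent and uniform among the first $j$ vertices. For the absolute loss put $k=2$, and use fair bits for both outcomes and codewords.

In each case $\inf_\gamma E\lambda(Y,\gamma)=p$, and the total losses of the codewords are independent $\mathrm{Bin}(n,p)$ variables. Write the expectation of their minimum as $np-G$. The gain (6) equals
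$$
bG-np\,\frac{b(b-1)}{2d}.
$$

For fixed $m$, the central limit theorem and bounded second moments show that $G/\sqrt{np(1-p)}$ tends to the expected maximum of $m$ independent standard normal variables. This expectation is asymptotic to $\sqrt{2\ln m}$ as $m\to\infty$. So, given $\delta\in(0,1/4)$, we can fix $m$ and $n_0$ such that, for both values of $p$,
$$
G\ge(1-\delta)\sqrt{2np(1-p)\ln m}\qquad\text{for all }n\ge n_0 .
$$

A *long stage* has $p=1/2$, $b=1$ and $n\ge n_0$. It gains at least $(1-\delta)\sqrt{(n\ln m)/2}$.

A *short stage* has $p=1/k$, $n=n_0$ and $b=\lceil x\rceil$, where $x=dG/(np)\in(0,d]$. It lasts at most $n_0d$ steps and gains
$$
\frac{np}{2d}\big(x^2+b-(b-x)^2\big)\ge\frac{dG^2}{2np}\ge(1-\delta)^2D\ln m .
$$

Put $\theta=\min\{1,T/(8D^2\Lambda)\}$ and $\rho=\sqrt{T/(2\theta\Lambda)}$. Considering $\theta<1$ and $\theta=1$ separately, we see that
$$
\Psi=\Lambda\big(\theta\rho+(1-\theta)D\big),\qquad\rho\le2\Psi/\Lambda .
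$$

Let $T_0=\lfloor\delta T\rfloor$ and $J=\lfloor\log_m(NT_0)\rfloor$, so that $(1-o(1))\Lambda\le J\ln m\le\Lambda$. Use $J_1=\lfloor(1-2\delta)\theta J\rfloor$ long stages of length $\max\{n_0,\lceil T\ln m/(\theta\Lambda)\rceil\}$, and $J-J_1$ short stages. The total length is at most
$$
(1-2\delta)T+Jn_0d=(1-2\delta+o(1))T,
$$
so Lemma 4 eventually applies. Since $\rho\ln m=o(\Psi)$, it gives
$$
V\ge(1-\delta)^2\big(J_1\rho+(J-J_1)D\big)\ln m\ge(1-\delta)^2(1-2\delta-o(1))\Psi .
$$
Let $\delta\to0$. △

Since $\kappa\to1$ as $k\to\infty$, Theorem 3(a) with uniform $\pi$ is asymptotically optimal for the class of all convex losses with values in $[0,1]$.

**Logarithmic and square losses.** Apply (7) to one block of length $d$, with two equally likely outcomes and the two codewords that predict them. For the binary logarithmic loss, let the codewords tend to 0 and 1. Together with Theorem 1(a), this gives $V/\Lambda\to(d+1)/2$.

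The square loss on $[-B,B]$ is mixable with $\eta=1/(2B^2)$. The outcomes $\pm B$ give
$$
\frac{(d+1)B^2}{2\ln2}\le\liminf_{T\to\infty}\frac V\Lambda\le\limsup_{T\to\infty}\frac V\Lambda\le(d+1)B^2 .
$$
Taking signals $x_t=t$ transfers the lower bound to the regression setting of [1] with arbitrary expert functions. Thus the bound of [1, Theorem 2], which does not depend on $d$, cannot hold when each issued function is scored on the next $d$ signals.

**Comparators that revise their forecasts.** Suppose that a comparator could change its forecast of a target as the target approaches. In our stages it could switch to a forecast with zero loss after the first outcome of each block. The factor $b$ in (6) would then become $\phi(b)$.

With $b=d$, the proofs above would give the coefficient $(d+1)/(2\eta)$ for every $H$. For the absolute loss they would give regret of order at least $\sqrt{dT\Lambda}$. So the additive price of the horizon depends on a particular feature of [1]: each auxiliary expert has only one forecast per target.

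## 5. Arbitrary Weights of the Horizons

Now let $\pi$ be any distribution on $\{1,\dots,d\}$. Let $\mu$ be the smallest integer with $P(S\le\mu)\ge1/2$, and let $F_b=P(S<b)$. With the convention $x/0=\infty$, put
$$
Q=\max_{1\le b\le\mu}\min\Big\{\sqrt{bT\Lambda},\ \frac{b\Lambda}{F_b}\Big\}.
$$

**Theorem 6.** *There are absolute constants $c,C>0$ such that, for the absolute loss, every $\pi$ and $T\ge16d\Lambda$,*
$$
c\,(Q+\Lambda\,ES)\le V\le C\,(Q+\Lambda\,ES).
$$
*The upper bound holds for all convex losses with values in $[0,1]$.*

*Proof.* We begin with the upper bound. The term $b=1$ shows that $s_0=\lfloor Q^2/(T\Lambda)\rfloor\ge1$. If $s_0<b\le\mu$, then $\sqrt{bT\Lambda}>Q$, and hence $F_b\ge b\Lambda/Q$.

Write $\pi=\frac12\pi^-+\frac12\pi^+$, where $\pi^-$ and $\pi^+$ are distributions on $[1,\mu]$ and $[\mu,d]$. For $\mu\le r\le d$, let $\pi^r$ be the equal mixture of $\pi^-$ and the point mass at $r$. Then $\pi=\sum_r\pi^+_r\pi^r$.

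Put $\varepsilon_r=\min\{\Lambda/Q,1/(2r)\}$. Under $\pi^r$, the probability that $S\ge s$ is $1-F_s$ for $s\le\mu$, and $1/2$ for $\mu<s\le r$. For $s_0<s\le r$ it is therefore at most $1-s\varepsilon_r$.

So Theorem 3(a) applies to $\pi^r$. We use it with window $r$ and final step $T-d+r$, so that forecasts are issued at the same steps $t\le T-d$. It gives forecasts $\gamma^r_{t,s}$ with regret at most
$$
\Lambda/\varepsilon_r+\varepsilon_rs_0T+r\le2Q+(2\Lambda+1)r .
$$
For $\pi_s>0$, predict $\gamma_{t,s}=\sum_r\pi^+_r\pi^r_s\gamma^r_{t,s}/\pi_s$. By convexity the regret is at most the $\pi^+$-average of these bounds. Since $\sum_r\pi^+_rr\le2ES$, the upper bound follows.

For the lower bound take $T_0=\lfloor T/4\rfloor$ and $J=\lfloor\log_2(NT_0)\rfloor$. Then $\Lambda/4\le J\le2\Lambda$, at least $T/2$ steps are available in Lemma 4, and $Jd\le T/2$. Use $J$ identical stages, with fair bits as outcomes and the two constant codewords 0 and 1. The choice $n=1$, $b=d$ gives $V\ge J\,ES/2$.

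Let $b$ attain the maximum in $Q$. Since $b\le\mu$, we have $ES\ge b/2$. If $F_b>1/4$, then $Q\le8\Lambda\,ES$ and we are done. Otherwise take
$$
n=\Big\lfloor\min\Big\{\frac T{2bJ},\frac1{16F_b^2}\Big\}\Big\rfloor\ge1 .
$$
We have $\phi(b)\ge b(1-F_b)$. By Khintchine's inequality, a sum of $n$ random signs has expected absolute value at least $\sqrt n/2$. Each stage therefore gains at least
$$
\frac b2\Big(\frac{\sqrt n}2-nF_b\Big)\ge\frac{b\sqrt n}8 .
$$
The total gain $Jb\sqrt n/8$ is at least a constant multiple of $Q$. △

For $\pi_d=1$ the theorem recovers the usual delayed rate $\sqrt{dT\Lambda}$. Intermediate rates also occur. For example, $\pi_s\propto s$ gives $\sqrt{T\Lambda}+(d\Lambda)^{2/3}T^{1/3}$.

## 6. Conclusion

When interval forecasts are compared with forecasts issued in the past, short horizons can correct long ones. For bounded mixable losses, and for the absolute and linear losses, the horizon then adds a term of order at most $d\ln(NT)$ to the regret. Our lower bounds show that the leading constants are optimal for the absolute and linear losses, and for the mixable class in both limits of $\eta H$.

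Two constants remain undetermined. One is $K(\eta,H,d)$ for fixed $\eta H$, which we know within a factor of four. The other is the constant for the square loss, which we know within a factor of $2\ln2$.

## Appendix A. Auxiliary results

**Proof of Lemma 2.** Put $\beta=1-\alpha$. For $x>0$ we have
$$
\ln(\alpha+\beta x)\ge\frac{x^\alpha-1}\alpha-\alpha(x-1). \tag{9}
$$
Indeed, the difference of the two sides vanishes at 1 and has derivative $\frac\beta{\alpha+\beta x}+\alpha-x^{-\beta}$. For $x\ge1$ this is at least $\beta/x+\alpha-x^{-\beta}\ge0$. For $x\le1$ it is at most $\frac1{\alpha+\beta x}-x^{-\beta}\le0$. Both signs follow from the weighted AM–GM inequality.

Put $x_i=e^{-\eta l^i}$. Adding a constant to all losses, we may assume that $\mathbf q\cdot\mathbf x=1$. Write $\mathbf v^s=\alpha\mathbf q+\beta\mathbf p^s$, where the probability vectors $\mathbf p^s$ have average $\mathbf q$. Then $\mathbf v^s\cdot\mathbf x=\sum_ip^s_i(\alpha+\beta x_i)$. Concavity of the logarithm and (9) give
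$$
\frac1d\sum_s\ln(\mathbf v^s\cdot\mathbf x)\ge\sum_iq_i\ln(\alpha+\beta x_i)\ge\frac1\alpha\Big(\sum_iq_ix_i^\alpha-1\Big)\ge\frac1\alpha\ln\sum_iq_ix_i^\alpha .
$$
Multiply by $-1/\eta$. △

**Proof of Theorem 2.** After rescaling the loss and decreasing $\eta$ if necessary, we may assume that $H=1$ and $\eta\le1/d$. Put $\varepsilon=(1-2\delta)\eta$.

Below, $c$ and $C$ denote positive absolute constants. A number $\beta\in(0,1/4]$, depending only on $\delta$, is fixed at the end. We put $L=\lceil2/(\beta\delta)\rceil$ and take $d$ large in terms of $\delta$ and $\beta$. In particular, $\varepsilon\le1/d\le\beta$.

*Weights.* Start with $w_{i,0}=z_{i,0}=\nu_i$. At step $u$ perform a loss update and then an exchange between the two vectors:
$$
w'_{i,u}=w_{i,u-1}e^{\varepsilon r^i_u},\qquad\xi_{i,u}=\ln\frac{w'_{i,u}}{z_{i,u-1}},
$$
$$
w_{i,u}=w'_{i,u}e^{-\delta\beta\xi_{i,u}},\qquad z_{i,u}=z_{i,u-1}e^{\beta\xi_{i,u}} .
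$$
Put $\chi=1-\beta-\delta\beta\ge1/2$ and $\xi_{i,0}=0$. Then
$$
\ln(w_{i,u}/z_{i,u})=\chi\xi_{i,u},\qquad\xi_{i,u}=\chi\xi_{i,u-1}+\varepsilon r^i_u .
$$
By induction, for each $u$ the numbers $\xi_{i,u}$ and 0 lie in an interval of length $\varepsilon/\beta\le1$. The one-step increments of $\ln z_i$ therefore lie in an interval of length $\varepsilon$ containing 0. For $\ln w_i$ the length is $(1+\delta)\varepsilon$. Define
$$
U_u=\sum_i(w_{i,u}+\delta z_{i,u}),\qquad\mathcal E_u=\sum_iz_{i,u}\,\xi_{i,u}^2 .
$$

*Forecasts.* Fix a target $u$ and consider only experts with $a^i_u>0$. Define $\mathbf q^s$ as before, and define $\boldsymbol\zeta^s$ in the same way from the weights $z_{i,u-s}$. Put
$$
\psi_s=\Big(1-\frac{s-1}L\Big)_+,\qquad\mathbf x^s=\psi_s\mathbf q^s+(1-\psi_s)\boldsymbol\zeta^s .
$$
Define $\mathbf v^s$ by (5) with $\mathbf x$ in place of $\mathbf q$. The average of these vectors is $\mathbf x^1=\mathbf q^1$, which we abbreviate to $\mathbf q$.

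We have $|\ln(q^s_i/\zeta^s_i)|\le\varepsilon/\beta$. Changing the mixing coefficient by $1/L$ thus changes a coordinate by a factor of at most $1+(e^{\varepsilon/\beta}-1)/L\le e^{\delta\varepsilon}$. Hence
$$
|\ln(x^{s+1}_i/x^s_i)|\le(1+2\delta)\varepsilon\le1/d .
$$
Since $(d-1)(e^{1/d}-1)\le1$, it follows that $0\le\mathbf v^s\le2\mathbf x^s\le6\mathbf q$. We predict $\mathrm{Subst}(\mathbf c_u,\mathbf v^s)$.

*The loss update.* The second derivative of $t\mapsto\ln\sum_iv_ie^{-tl^i}$ is the variance of $\mathbf l$ under a tilted distribution. For $0\le t\le\theta$, its density with respect to $\mathbf v$ lies in $[e^{-\theta},e^\theta]$. Taylor's formula gives
$$
\tfrac\theta2e^{-\theta}\,\mathrm{Var}_{\mathbf v}(\mathbf l)\le\mathbf v\cdot\mathbf l-M_\theta(\mathbf v)\le\tfrac\theta2e^{\theta}\,\mathrm{Var}_{\mathbf v}(\mathbf l).
$$
Let $\sigma^2=\mathrm{Var}_{\mathbf q}(\mathbf l_u)$ and $\Delta=\frac1d\sum_s((\mathbf v^s-\mathbf q)\cdot\mathbf l_u)^2$. The average of the variances under the $\mathbf v^s$ is $\sigma^2-\Delta$. For large $d$ we have $\eta e^{-\eta}-\varepsilon e^\varepsilon\ge\delta\eta$, and so
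$$
h_u-M_\varepsilon(\mathbf q)\le\tfrac\eta2(\Delta-\delta\sigma^2).
$$

Put $\|\mathbf x\|^2=\sum_ix_i^2/q_i$. By the Cauchy–Schwarz inequality,
$$
((\mathbf v^s-\mathbf q)\cdot\mathbf l_u)^2\le\sigma^2\|\mathbf v^s-\mathbf q\|^2\le25\sigma^2 .
$$
The horizons $s\le L$ thus contribute at most $25L\sigma^2/d\le\delta\sigma^2$ to $\Delta$. Using (4), $\sigma^2\le1$, $\varepsilon\eta\le d^{-2}$ and $e^x-1\le2x$ on $[0,1]$, we obtain
$$
\sum_i(w'_{i,u}-w_{i,u-1})\le\frac{A_u}{d^3}\sum_{s>L}\|\mathbf v^s-\mathbf q\|^2. \tag{10}
$$
For $s>L$,
$$
\mathbf v^s-\mathbf q=(d-s)(\boldsymbol\zeta^s-\boldsymbol\zeta^{s+1})+\sum_{j<s}(\boldsymbol\zeta^{j+1}-\boldsymbol\zeta^j)+(\boldsymbol\zeta^1-\mathbf q). \tag{11}
$$

If probability vectors satisfy $x'_i\propto x_ie^{\theta_i}$ with $|\theta_i|\le1$, then
$$
\sum_i\frac{(x'_i-x_i)^2}{x_i}=\frac{\mathrm{Var}_{\mathbf x}(e^\theta)}{(E_{\mathbf x}e^\theta)^2}\le C\sum_ix_i\theta_i^2 .
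$$
We apply this to $\zeta^{j+1}_i\propto\zeta^j_ie^{-\beta\xi_{i,u-j}}$ and to $q_i\propto\zeta^1_ie^{\chi\xi_{i,u-1}}$. For $1\le j\le d$ we have $|\ln(z_{i,u-j}/w_{i,u-1})|\le2$. Hence $\zeta^j_i\le Cq_i$ and $A_u\zeta^j_i\le Cz_{i,u-j}$. Consequently,
$$
A_u\|\boldsymbol\zeta^{j+1}-\boldsymbol\zeta^j\|^2\le C\beta^2\mathcal E_{u-j}\quad(j<d),\qquad A_u\|\boldsymbol\zeta^1-\mathbf q\|^2\le C\mathcal E_{u-1}.
$$
By (11) and the Cauchy–Schwarz inequality, the right side of (10) is at most
$$
C\Big(\frac{\beta^2}d\sum_{j=1}^{d-1}\mathcal E_{u-j}+\frac{\mathcal E_{u-1}}{d^2}\Big).
$$
Since $1/d\le\beta$, all loss updates together increase $U$ by at most $C\beta^2\sum_u\mathcal E_u$.

*The exchange.* We use $e^b-e^a\le e^b(b-a)$. The exchange at step $u$ changes the $i$th term of $U$ by at most
$$
-\delta\beta\,\xi_{i,u}(w_{i,u}-z_{i,u})=-\delta\beta\,z_{i,u}\,\xi_{i,u}\big(e^{\chi\xi_{i,u}}-1\big)\le-c\,\delta\beta\,z_{i,u}\,\xi_{i,u}^2 .
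$$
All exchanges together therefore decrease $U$ by at least $c\delta\beta\sum_u\mathcal E_u$. Choosing $\beta\le c\delta/C$ gives $U_T\le U_0=1+\delta$.

Finally, an exchange preserves $\ln w_i+\delta\ln z_i$. Hence
$$
(1+\delta)\ln\nu_i+\varepsilon\sum_ur^i_u=\ln w_{i,T}+\delta\ln z_{i,T}\le(w_{i,T}-1)+\delta(z_{i,T}-1)\le0 .
$$
Together with (2), this proves the theorem. △
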